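# Additive Pruning for Grouped Data: Which Graph Does It Estimate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Order-based causal discovery often ends by regressing each variable additively on its predecessors, although the causal mechanisms need not be additive. For grouped data, the MURGS procedure of Göbler, Windisch and Drton is additive in every coordinate of every group. We determine the graph that such a step targets. Our main result is a sound and complete separation criterion for additive conditional independence in nonparametric DAG models. The criterion is m-separation in an ancestral graph that joins two nodes unless the empty set or one scalar node d-separates them. For generic mechanisms, additive pruning targets Markov blankets in this graph, and the outcome depends sharply on the group sizes. On sparse random DAGs with $p$ nodes, the target has $O_P(1)$ false edges if all nodes are scalar. It has order $p^2$ false edges if all groups have size at least two and the mean degree exceeds one.

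## 1 Introduction

A common way to learn a causal graph is to estimate a causal order and then remove superfluous edges by regression. Bühlmann et al. [2014] used additive regression for this purpose, in a model whose mechanisms are additive by assumption. Additive pruning has since been combined with methods that allow arbitrary interactions [Lachapelle et al., 2020, Rolland et al., 2022], and it continues to be refined [Kanamori et al., 2026]. Göbler et al. [2025] carry the strategy over to random vectors. Their group additive noise model (GANM) allows interactions within and between groups. Their pruning method, MURGS, seeks the best sparse approximation of each regression function by a sum of functions of single coordinates. We ask which graph this approximation describes.

It need not be the causal graph. Take independent standard normal noise and the chain
$$X_1=N_1,\qquad \mathbf X_2=(U,V)=(X_1+N_2,\;X_1+N_2'),\qquad X_3=UV+N_3 .$$
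By orthogonality of Hermite polynomials, only squares contribute to the best additive predictor of $X_3$. Solving the normal equations gives $(X_1^2+U^2+V^2-2)/3$, so the grandparent receives the same coefficient as the coordinates of the parent.

Three lines of work bear on the question. Li et al. [2014] introduced additive conditional independence, the relation that decides whether a predictor can be dropped from an additive regression. Lee et al. [2020] learn DAGs under the assumption of *additive faithfulness*, that this relation agrees with d-separation. Second, Loh and Wainwright [2013] show for discrete undirected models that single-node separators force zeros in the inverse covariance matrix of the nodewise indicators. This is the closest result known to us, and it concerns conditioning on all remaining nodes. Third, graphs that record low-order conditional independences have been studied for their own sake [Wille and Bühlmann, 2006]. In particular, Kocaoglu [2023] defines the $k$-closure of a DAG, an ancestral graph with the same separations given at most $k$ nodes.

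We show that for scalar nodes, additive conditional independence given sets of *any* size is separation in the 1-closure. For groups, a variant of this graph takes its place. The paper makes two contributions:

- We prove that the criterion is sound for every distribution that factorizes according to the DAG. We also prove that it is complete for generic GANMs with prescribed noise densities.
- We identify the graph targeted by additive pruning, characterize when it is the causal graph, and count its false edges in sparse random DAGs.

Section 2 states the criterion, Section 3 applies it to pruning, and Section 4 treats random graphs. Section 5 discusses limitations. The proofs are in the appendices.

## 2 Methodology

### 2.1 Prerequisites

Let $\mathcal G$ be a DAG on $[p]$ whose node $g$ carries the group $\mathbf X_g=(X^{(g)}_1,\dots,X^{(g)}_{d_g})$. We call $g$ *scalar* if $d_g=1$, and we call a pair $(g,h)$ with $h\in[d_g]$ a *coordinate*. The set of ancestors $an(g)$ includes $g$. A set $U$ is *ancestral* if $an(U)=U$.

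We also use mixed graphs with edges $\to$ and $\leftrightarrow$ [Richardson, 2003]. An inner node of a walk is a *collider* if both adjacent edges have an arrowhead at it. A *trek* is a path without colliders. A walk is *connecting given* $C$ if its colliders lie in $C$ and its other nodes do not. Disjoint sets $A,B$ are *m-separated* by $C$ if no such walk joins them. In a DAG this is d-separation. A *district* is a connected component of the bidirected edges.

**Definition 1.** A GANM on $\mathcal G$ is given by $\mathbf X_g=f_g(\mathbf X_{pa(g)})+\mathbf N_g$ for $g\in[p]$, with $f_g=0$ at source nodes. The noise vectors are jointly independent with strictly positive densities $p_g$. We take all $f_g$ and $p_g$ to be continuous.

Let $\mathcal F$ be the space of tuples $f=(f_g)$, with the topology of locally uniform convergence. For fixed noise densities, $P_f$ denotes the law of $\mathbf X$.

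Given a law $P$ and $C\subseteq[p]$, let $\mathcal A_C\subseteq L_2(P)$ be the closed span of the constants and of all square-integrable functions of a single $X_h^{(g)}$ with $g\in C$. Write $\Pi_C$ for the orthogonal projection onto $\mathcal A_C$.

**Definition 2.** For disjoint $A,B,C$, we write $A\perp_{\rm add}B\mid C$ if $(I-\Pi_C)\mathcal A_A$ is orthogonal to $(I-\Pi_C)\mathcal A_B$. Equivalently, $\Pi_{B\cup C}\mathcal A_A\subseteq\mathcal A_C$.

For scalar nodes this is the additive conditional independence of Li et al. [2014]. The relation is a semi-graphoid. The first form gives symmetry, and the second gives decomposition, weak union and contraction.

### 2.2 Additive separation for grouped data

**Definition 3.** The *additive closure* $\mathcal G^*$ is the mixed graph on $[p]$ in which $v$ and $w$ are adjacent unless they are d-separated in $\mathcal G$ by the empty set or by a single scalar node. The edge is $v\to w$ if $v\in an(w)$, and it is $v\leftrightarrow w$ if neither node is an ancestor of the other.

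The graph $\mathcal G^*$ contains $\mathcal G$ and has the same ancestor relations. We denote its parent sets by $pa^*$. If all nodes are scalar, it is the 1-closure of Kocaoglu [2023]. If none is, it is the 0-closure.

**Theorem 2.1 (Soundness).** *Let $P$ factorize according to $\mathcal G$. If $A$ and $B$ are m-separated by $C$ in $\mathcal G^*$, then $A\perp_{\rm add}B\mid C$.*

We call $P$ *closure-faithful* if the converse holds for all disjoint $A,B,C$. We prove that this is typical in a topological sense and, under the following condition, in a probabilistic sense.

**Condition 1.**

1. The noise densities are smooth, and for some $K$ we have $|\partial_u^np_g|\le n!\,K^np_g$ for all $g$, all $n$ and all unit vectors $u$.
2. The coordinate functions of $f$ are drawn from independent centered Gaussian processes with continuous paths. Their kernels are bounded, and the associated reproducing kernel Hilbert spaces are dense subspaces of $C_0$.

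By Cauchy's estimates, part 1 holds for multivariate Student densities, and for a Gaussian density mixed with any positive proportion of a Student density. Part 2 holds for Gaussian and Matérn kernels [Sriperumbudur et al., 2011].

**Theorem 2.2 (Completeness).** *Fix $\mathcal G$, the group sizes and the noise densities.*

*(a) $P_f$ is closure-faithful for all $f$ in a dense open subset of $\mathcal F$.*

*(b) Under Condition 1, $P_f$ is almost surely closure-faithful.*

Thus, to an additive method, a fully observed system with interactions has the independence structure of a system with hidden confounders. The two theorems are proved in Appendices A and B.

**Corollary 1.** *A closure-faithful law is additively faithful to $\mathcal G$ if and only if $\mathcal G^*=\mathcal G$. Closure-faithful laws on two DAGs with scalar nodes have the same additive conditional independences if and only if the DAGs have the same d-separations given at most one node.*

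The first claim holds because nonadjacent nodes of a DAG are d-separated by some set, while adjacent nodes of $\mathcal G^*$ are never m-separated. The second follows from Theorem 3.14 of Kocaoglu [2023], by which two 1-closures are Markov equivalent exactly under the stated condition.

*Remark.* The criterion need not be d-separation in any DAG. Take scalar sources $1,\dots,5$ and scalar nodes with
$$pa(6)=\{1,5\},\quad pa(7)=\{3,4,5\},\quad pa(8)=\{1,2,3,4\},\quad pa(9)=\{1,2\}.\tag{1}$$
The closure adds $7\leftrightarrow8\leftrightarrow9$. No DAG has both of the unshielded colliders on $5\to7\leftrightarrow8\leftrightarrow9$.

## 3 Additive Pruning

### 3.1 The target graph

Let $\pi$ be a causal order of $\mathcal G$, and let $pa_\pi(j)$ be the set of predecessors of $j$. In this section the noise vectors and $\mathbf X$ have finite second moments. The best additive approximation of the regression function of node $j$ is
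$$\mathbf a_j=\Pi_{pa_\pi(j)}\mathbf X_j ,$$
with the projection applied to each response coordinate. We call $g\in pa_\pi(j)$ *essential* if some coordinate of $\mathbf a_j$ lies outside $\mathcal A_{pa_\pi(j)\setminus\{g\}}$. This means that omitting $g$ strictly increases the optimal additive risk.

**Definition 4.** Let $D$ be the district of $j$ in the subgraph of $\mathcal G^*$ induced by $j$ and its predecessors, and put
$$mb_\pi(j)=\bigl(D\cup pa^*(D)\bigr)\setminus\{j\}.$$
The *target graph* $\mathcal T_\pi$ is the DAG with parent sets $mb_\pi(j)$.

**Theorem 3.1.**

*(a) In every GANM, all coordinates of $\mathbf a_j$ lie in $\mathcal A_{mb_\pi(j)}$.*

*(b) Fix any noise densities. For a dense open set of mechanisms of the predecessors of $j$, all groups in $mb_\pi(j)$ are essential, unless $f_j$ lies in one of finitely many proper closed subspaces of $L_2(P_{\mathbf X_{pa(j)}})^{d_j}$.*

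*(c) Under Condition 1, almost surely the essential groups of each node $j$ are exactly those in $mb_\pi(j)$.*

Generically, then, $mb_\pi(j)$ is the smallest set of groups that carries $\mathbf a_j$. A fit that omits an essential group stays at a positive distance from $\mathbf a_j$. Hence **every additive estimator that is $L_2$-consistent for $\mathbf a_j$ selects all of $mb_\pi(j)$ with probability tending to one**, whatever its smoother, penalty or tuning rule.

In example (1) with the natural order, $mb_\pi(9)$ contains every predecessor except $6$. Node $7$ is essential although it is independent of node $9$.

**Corollary 2.**

*(a) $\mathcal T_\pi=\mathcal G$ if and only if $\mathcal G^*=\mathcal G$.*

*(b) If $d_g\ge2$ for all $g$, then $mb_\pi(j)\cup\{j\}$ is the entire connected component of $j$ in the subgraph of $\mathcal G$ induced by $j$ and its predecessors.*

For instance, a chain of scalar nodes is its own target. The target of a chain of groups of size two is the complete DAG.

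### 3.2 The role of the penalty

One might hope that the false edges are always weak enough to be removed by shrinkage. Consider the population version of the MURGS criterion,
$$J(\mathbf a)=\tfrac12\|\mathbf m-\mathbf a\|^2+\lambda\Phi,\qquad
\Phi=\sum_{g\in pa_\pi(j)}\sqrt{d_g}\,\max_{k\in[d_j]}\Bigl(\sum_{h\in[d_g]}\|a^{(k)}_{g,h}\|^2\Bigr)^{1/2}.$$
Here $\mathbf m$ is the centered version of $f_j(\mathbf X_{pa(j)})$, and $a^{(k)}=\sum_{g,h}a^{(k)}_{g,h}(X_h^{(g)})$ has centered components. A group is *selected* if one of its components is nonzero.

**Proposition 1.** *Let $g$ precede $j$ and be adjacent to $j$ in $\mathcal G^*$ but not in $\mathcal G$. For any noise densities and any small $\varepsilon>0$, the following hold on a nonempty set of bounded mechanisms that is open in the supremum norm.*

*(a) $\mathbf m$ is within $\varepsilon$ of $(\tilde\psi,0,\dots,0)$, where $\tilde\psi$ is a centered function of $X_1^{(g)}$ of norm one, while $\|\Pi_{pa_\pi(j)\setminus\{g\}}\mathbf m\|\le\varepsilon$.*

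*(b) For every $\lambda\ge0$, each minimizer of $J$ selects $g$ or selects nothing. In particular, it never returns $pa(j)$.*

The results of this section and the next are proved in Appendix C.

## 4 Sparse Random Graphs

Benchmarks, including those of Göbler et al. [2025], often use Erdős–Rényi DAGs. Fix $c>0$ and include each edge $i\to j$ with $i<j$ independently with probability $c/p$. Let $F_\pi$ count the edges of $\mathcal T_\pi$ that are not in $\mathcal G$. Let $\theta(x)$ be the largest solution of $\theta=1-e^{-x\theta}$.

**Theorem 4.1.** *Let $p\to\infty$.*

*(a) If all nodes are scalar, then $\max_\pi F_\pi=O_P(1)$ for every $c$.*

*(b) If all $d_g\ge2$, then for the natural order*
$$\frac{\mathbb E F_\pi}{p^2}\longrightarrow\int_0^1t\,\theta(ct)^2\,dt,$$
*which is positive exactly when $c>1$. In that case there is $\varepsilon>0$ such that $\min_\pi F_\pi\ge\varepsilon p^2$ with probability tending to one.*

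*Remark.* The proofs of Theorems 2.1 and 3.1(a) use only one property of a scalar node $t$, namely that $\mathcal A_{\{t\}}$ contains all square-integrable functions of $\mathbf X_t$. Suppose the fit is additive across groups but uses one multivariate function per group. Both results then hold with every node counted as scalar, and Theorem 4.1(a) applies. The quadratic number of false edges is therefore caused by additivity *within* groups, and multivariate smoothing within groups removes it.

## 5 Conclusions

We have characterized the additive conditional independences implied by a DAG and used them to identify the target of additive pruning. In sparse random graphs, additive pruning tolerates interactions well when nodes are scalar. This tolerance is lost when the fit is additive within groups.

Our results describe population targets. In finite samples, shrinkage may remove many weak false edges, so the results do not conflict with the simulations of Göbler et al. [2025]. We prove the almost sure statements only under Condition 1, which excludes exactly Gaussian noise. For Gaussian noise we obtain the dense open statements, whose proof alters the mechanisms outside a large box. Removing the noise restriction from the almost sure statements remains open, as does a criterion for fits with interactions of bounded order.

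# Supplementary Material

## A Proof of Soundness

We drop the braces around singletons and write $fa^*(v)=\{v\}\cup pa^*(v)$. For ancestral $U$, let $H_U$ be the moral graph of $\mathcal G$ restricted to $U$. We use two facts from Lauritzen et al. [1990]. Separation in $H_U$ implies conditional independence. A node $t$ d-separates $v$ and $w$ if and only if it separates them in $H_{an(\{v,w,t\})}$.

A d-separating node lies on every trek between $v$ and $w$, so it belongs to $an(\{v,w\})$ whenever a trek exists. In particular, $pa^*(v)$ consists of the proper ancestors of $v$ that no scalar node separates from $v$ in $H_{an(v)}$.

Define the residual spaces
$$\mathcal E_v=(I-\Pi_{an(v)\setminus v})\,\mathcal A_v .$$
The first two lemmas show that they behave like the errors of a linear structural equation model on $\mathcal G^*$.

**Lemma A.1.** *$\Pi_{an(v)\setminus v}\mathcal A_v\subseteq\mathcal A_{pa^*(v)}$. Consequently, $\mathcal E_v\subseteq\mathcal A_{fa^*(v)}$.*

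*Proof.* Put $H=H_{an(v)}$, which is connected, and let $u\in an(v)\setminus fa^*(v)$. Among the scalar nodes $t$ that separate $u$ from $v$, choose one for which the component $K_t$ of $v$ in $H-t$ is smallest.

We claim that $t\in pa^*(v)$. Otherwise a scalar node $t'$ separates $t$ from $v$. The set $K_{t'}\cup\{t'\}$ is then connected, contains $v$ and avoids $t$, so it lies in $K_t$. As $u\notin K_t$, the node $t'$ separates $u$ from $v$ with a smaller component. This is a contradiction.

All of $fa^*(v)\setminus t$ lies in $K_t$. Hence $\mathbf X_u$ and $\mathbf X_{fa^*(v)}$ are conditionally independent given $\mathbf X_t$. Take $\alpha\in\mathcal A_v$ and put $r=\alpha-\Pi_{pa^*(v)}\alpha$, a function of $\mathbf X_{fa^*(v)}$. Since $r\perp\mathcal A_t$ and $t$ is scalar, $\mathbb E[r\mid\mathbf X_t]=0$. Therefore $\mathbb E[r\mid\mathbf X_u]=0$. This holds for every such $u$, so $r\perp\mathcal A_{an(v)\setminus v}$. ∎

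**Lemma A.2.** *If $v\ne w$ and $\mathcal G^*$ has no edge $v\leftrightarrow w$, then $\mathcal E_v\perp\mathcal E_w$.*

*Proof.* If $w\in an(v)$, then $\mathcal E_w\subseteq\mathcal A_{an(v)\setminus v}\perp\mathcal E_v$. The case $v\in an(w)$ is symmetric. If $v$ and $w$ have no common ancestor, the two spaces are independent and centered.

In the remaining case, a scalar node $t$ separates $v$ from $w$ in $H=H_{an(\{v,w\})}$. Say $t\in an(v)$. Each node of $fa^*(v)\setminus t$ is joined to $v$ in $H_{an(v)}\subseteq H$ by a path that avoids $t$, and likewise for $w$. By Lemma A.1, any $e\in\mathcal E_v$ and $e'\in\mathcal E_w$ are thus conditionally independent given $\mathbf X_t$. Since $e\perp\mathcal A_t$, we have $\mathbb E[e\mid\mathbf X_t]=0$, and so $\mathbb E[ee']=0$. ∎

**Lemma A.3.** *Let $U$ be ancestral and let $v\in U$ have no child in $U$. Let $D$ be its district in $\mathcal G^*[U]$, and put $K=D\cup pa^*(D)$. Then $\Pi_{U\setminus v}\mathcal A_v\subseteq\mathcal A_{K\setminus v}$.*

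*Proof.* We have $\mathcal A_w\subseteq\mathcal A_{an(w)\setminus w}+\mathcal E_w$ for every $w$. By induction along a causal order, $\mathcal A_{U\setminus v}$ is the closed span of the constants and the $\mathcal E_w$ with $w\in U\setminus v$.

Let $M_1$ be the closed span of the $\mathcal E_w$ with $w\in D\setminus v$. Let $M_2$ be that of the constants and the $\mathcal E_w$ with $w\in U\setminus D$. By Lemma A.2, $M_2$ is orthogonal to $M_1$ and to $\mathcal E_v$. By Lemma A.1, $M_1\subseteq\mathcal A_{K\setminus v}$, and each $\alpha\in\mathcal A_v$ equals $\alpha'+e$ with $\alpha'\in\mathcal A_{pa^*(v)}$ and $e\in\mathcal E_v$. Thus $\Pi_{U\setminus v}\alpha$ is $\alpha'$ plus the projection of $e$ onto $M_1$. ∎

*Proof of Theorem 2.1.* We use the usual induction from a local to a global Markov property. Put $U=an(A\cup B\cup C)$, and join two nodes of $U$ if some path between them in $\mathcal G^*[U]$ has only colliders as inner nodes. By Richardson [2003, Theorem 1], m-separation is equivalent to $C$ separating $A$ from $B$ in this undirected graph. For each district $D$ of $\mathcal G^*[U]$, the set $D\cup pa^*(D)$ is a clique in it.

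We may therefore enlarge $A$ and $B$ so that $A,B,C$ partition $U$ and no set $D\cup pa^*(D)$ meets both $A$ and $B$. We prove $A\perp_{\rm add}B\mid C$ for all such partitions of ancestral sets, by induction on $|U|$.

Take $v$ and $K$ as in Lemma A.3. By symmetry assume $K\cap B=\emptyset$. The lemma and weak union give
$$B\perp_{\rm add}v\mid(A\cup C)\setminus v .$$
Each district of $\mathcal G^*[U\setminus v]$ lies in a district of $\mathcal G^*[U]$, so induction gives $B\perp_{\rm add}A\setminus v\mid C\setminus v$. Contraction yields $B\perp_{\rm add}A\cup v\mid C\setminus v$. This is the claim if $v\in A$. If $v\in C$, apply weak union once more. ∎

## B Proof of Completeness

We first build a discrete system in which a connecting walk carries information that is hidden from the individual coordinates that relay it. The tools are one-time pads and secret sharing with one share per observer [Ito et al., 1987]. Related protocols for directed networks appear in Renou and Tomala [2012] and Langberg and Effros [2024]. We then embed the system in a GANM. Passing from one example to a generic statement follows the pattern of Meek [1995]; see Boeken et al. [2024] for nonparametric versions for ordinary conditional independence.

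### B.1 A discrete construction

A *bit* is a uniform sign $\pm1$. A *circuit* assigns two things to each coordinate $(v,h)$:

- finitely many *private bits*, all independent across the circuit;
- a *message*, which is a function of the states of the parents of $v$.

The *state* of a coordinate is its message together with its private bits. The state of a node is the tuple of the states of its coordinates.

A node *receives* a variable that is a function of its parents' states. It *knows* a variable that is a function of these and its own state. A known bit can be *sent* along a directed path of $\mathcal G$. The first node stores in its message whatever it needs from its parents, each inner node copies the bit into the message of one coordinate, and the last node receives the bit and stores nothing.

**Lemma B.1.** *For each edge of $\mathcal G^*$, with endpoints $v$ and $w$, there is a circuit with a bit $k$, called the key, such that:*

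1. *both $v$ and $w$ know $k$;*
2. *an endpoint at which the edge has an arrowhead has empty state, and hence receives $k$;*
3. *$k$ is independent of the state of each single coordinate $(t,h)$ with $t\ne v,w$.*

*Proof.* Assume without loss of generality that $w\notin an(v)$. Since the empty set does not d-separate $v$ and $w$, there is a trek between them in $\mathcal G$. We first achieve 1 and 2 together with 3 for one fixed coordinate $(t,h)$.

Suppose that $d_t\ge2$ or that some trek avoids $t$. Choose a trek, avoiding $t$ if possible. Its top node draws a private bit and sends it down both sides. If $t$ is on the trek, it uses a coordinate other than $h$. The state of $(t,h)$ is then empty.

Otherwise $t$ is scalar and lies on every trek, so $t\in an(\{v,w\})$. Take a shortest walk in $\mathcal G$ that connects $v$ and $w$ given $t$. It contains $v$ and $w$ only as endpoints, and it contains $t$ exactly once, as its only collider. It thus has the form
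$$v\leftarrow\cdots\leftarrow z'\to\cdots\to t\leftarrow\cdots\leftarrow z''\to\cdots\to w,$$
with $z',z''\ne t$ and possibly $z'=v$. Let $z'$ send a private bit $k'$ to $v$ and $t$. Let $z''$ send a private bit $k''$ to $w$ and $t$. Node $t$ stores only $k'k''$. If $t\in an(w)$, it sends this product to $w$, and the key is $k'$. Otherwise it sends the product to $v$, and the key is $k''$. Either key is independent of $k'k''$.

In both cases only proper ancestors of $v$ or $w$ store anything, which gives 2.

Now run independent copies of these circuits in parallel, one for each $(t,h)$, and one more along an arbitrary trek. Let $k$ be the product of their keys. The key of the copy for $(t,h)$ is independent of the other copies and of the state of $(t,h)$ in its own copy, jointly. This gives 3. ∎

Consider a walk in $\mathcal G^*$ that connects $a$ and $b$ given $C$. After cutting out loops, its colliders $c_1,\dots,c_L$ are distinct. Put $c_0=a$ and $c_{L+1}=b$.

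**Lemma B.2.** *There is a circuit with independent bits $s_0,\dots,s_L$ such that the variables*
$$\sigma_0=s_0,\qquad \sigma_i=s_{i-1}+s_i\quad(1\le i\le L),\qquad\sigma_{L+1}=s_L$$
*have the following properties.*

1. *$\sigma_i$ is a function of the state of $(c_i,1)$. If the walk has an arrowhead at $c_i$, then $c_i$ receives $\sigma_i$.*
2. *For $t\in C$, the state of $(t,h)$ consists of a part independent of $(s_0,\dots,s_L)$, together with $\sigma_i$ if $(t,h)=(c_i,1)$.*

*Proof.* For each occurrence $e$ of an edge on the walk, run an independent copy of the circuit of Lemma B.1, with key $k_e$.

The segment from $c_i$ to $c_{i+1}$ has no collider. It consists of two directed walks, possibly trivial, that leave either a top node $z$ or the two ends of a bidirected edge $e$. In the first case let $s_i$ be a new private bit of $(z,1)$. In the second let $s_i=k_e$.

Pass $s_i$ down the segment as follows. If $v$ knows $s_i$ and the next edge is $e:v\to w$, then $v$ sends $s_ik_e$ to $w$ along a directed path of $\mathcal G$. As $w$ also receives $k_e$, it receives $s_i$. Finally, each $c_i$ stores $\sigma_i$ in its first coordinate. This gives 1.

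Fix $(t,h)$ with $t\in C$. Node $t$ is neither a top node nor the tail of an edge on the walk. Apart from a possible $\sigma_i$, the state of $(t,h)$ is therefore a function of its states $Z_e$ in the key circuits and of the transmitted products $s_ik_e$. By Lemma B.1, $k_e$ is independent of $Z_e$. So the keys and the new private bits form a uniform sign vector independent of $(Z_e)_e$. The $s_i$ and the transmitted products are a bijective image of this vector, and 2 follows. ∎

### B.2 Embedding in a GANM

For bounded functions $\varphi,\psi$ put
$$\kappa_P(\varphi,\psi)=\langle\varphi-\Pi_C\varphi,\psi\rangle_{L_2(P)} .$$
The next lemma controls this quantity without any bound on the conditioning of the additive regression.

**Lemma B.3.** *Let $P\ge(1-\delta)P^0$ be probability measures. Let $\rho=\varphi-\alpha$, where $\alpha$ is a sum of bounded functions of single coordinates of $\mathbf X_C$. Suppose $|\rho|\le B$, $|\psi|\le1$, and $\rho\perp\mathcal A_C$ under $P^0$. Then, under $P$,*
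$$\|\Pi_C\rho\|\le B\sqrt\delta,\qquad \bigl|\kappa_P(\varphi,\psi)-\mathbb E^0[\rho\psi]\bigr|\le B(\sqrt\delta+2\delta).$$

*Proof.* The measure $\mu=P-(1-\delta)P^0$ has mass $\delta$ and is at most $P$. Let $\beta$ be a constant plus a sum of $L_2(P)$ functions of single coordinates of $\mathbf X_C$. Its summands are also in $L_2(P^0)$, so
$$|\langle\rho,\beta\rangle_P|=\Bigl|\int\rho\beta\,d\mu\Bigr|\le B\sqrt\delta\,\|\beta\|_P .$$
This is the first bound. The second follows from $\varphi-\Pi_C\varphi=\rho-\Pi_C\rho$ and $|\mathbb E_P[\rho\psi]-\mathbb E^0[\rho\psi]|\le2B\delta$. ∎

**Lemma B.4.** *Fix the noise densities and a walk as in Lemma B.2. Let $f^0\in\mathcal F$ and $R\in\mathbb N$. There are $f^*\in\mathcal F$, agreeing with $f^0$ whenever all arguments lie in $[-R,R]$, and continuous bounded functions $\varphi(X_1^{(a)})$ and $\psi(X_1^{(b)})$, such that $\kappa_{P_f}(\varphi,\psi)\ne0$ for all $f$ near $f^*$. If the walk has an arrowhead at $a$, then $\varphi$ may instead be taken to be a function of $\mathbf X_{pa(a)}$.*

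*Proof.* Fix a small $\delta>0$ and put $\gamma=(1-\delta)^{1/(2p)}$. Add unused bits to the circuit of Lemma B.2 so that every coordinate has $m$ private bits.

*Step 1: bits from the noise.* Approximate each $p_v$ from below by a compactly supported step function on a grid of mesh $1/n$. Divide each grid interval of $\mathbb R$ into $2^m$ equal parts. Shrink each part about its midpoint, by a common factor slightly below one, to a closed interval. Restrict the step function to the products of these intervals and normalize.

This gives a compactly supported density $q_v$, and for a fine enough approximation $\gamma q_v\le p_v$. A noise coordinate is now described by its grid cell, its *digit* in $[2^m]$, and its offset within the small interval. Under $\prod_vq_v$, the digits are independent and uniform, and they are independent of all cells and offsets. We use them as the private bits. In this way all circuit states become functions of the noise, and $\sigma_i$ depends only on the digits at $an(c_i)$.

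*Step 2: mechanisms.* Call a source $v$ *on* if $N_1^{(v)}>R$. Call any other node on if all its parents are on, and call the remaining nodes *off*. Let $\omega_v$ indicate that $v$ is on. The vector $\omega$ depends only on the grid cells at the sources.

Number the possible messages of each coordinate by positive integers. For a non-source $v$ set
$$\mathbf X_v=\mathbf N_v+\begin{cases}f_v^0(\mathbf X_{pa(v)})&\text{if all parents are off},\\ \Lambda\cdot(\text{number of the message of }(v,h))_{h\in[d_v]}&\text{if all parents are on},\\0&\text{otherwise.}\end{cases}$$
By induction, the value of an off node depends only on the noise at off nodes, and it ranges in a compact set that does not depend on $\Lambda$. For large $\Lambda$, the following therefore hold.

- The on and off values of $X_1^{(v)}$ lie in disjoint compact sets, and the on values exceed $R$.
- When $v$ is on, the circuit state of $(v,h)$ is a locally constant function of $X_h^{(v)}$.

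The three cases thus prescribe a continuous function of $\mathbf X_{pa(v)}$ on disjoint compact sets, and the last two sets miss the box of radius $R$. By Tietze's theorem it extends to a continuous $f_v^*$ that equals $f_v^0$ on the box. Let $P^0$ be the law of the model with mechanisms $f^*$ and noise densities $q_v$.

*Step 3: the projection under $P^0$.* Put $u_i=\omega_{c_i}\sigma_i$. This is a centered, locally constant function of $X_1^{(c_i)}$ on a compact set. Extend it continuously without increasing its supremum norm, and set $\varphi=u_0$ and $\psi=u_{L+1}$. If $a$ receives $s_0$, we may instead express $u_0$ through $\mathbf X_{pa(a)}$.

We claim that for $t\in C$,
$$\mathbb E^0[u_i\mid X_h^{(t)}]\ \text{ is a multiple of $u_l$ if $(t,h)=(c_l,1)$, and is zero otherwise.}\tag{2}$$
To see this, condition also on $\omega$. If $c_i$ is off, then $u_i=0$. If $c_i$ is on and $t$ is off, then $\sigma_i$ depends on digits at on nodes and $X_h^{(t)}$ on noise at off nodes, so the conditional mean is zero.

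If both are on, $X_h^{(t)}$ carries exactly the circuit state of $(t,h)$, a cell and an offset. By Lemma B.2, the conditional mean is $\mathbb E[\sigma_i\mid\sigma_l]$ if $(t,h)=(c_l,1)$, and zero otherwise. Here $\mathbb E[\sigma_i\mid\sigma_l]=\gamma_{il}\sigma_l$ with $\gamma_{il}\in\{0,\frac12,1\}$.

So the only nonzero case gives $\gamma_{il}\,\omega_{c_i}u_l$. Given that the non-source node $c_l$ is on, $X_1^{(c_l)}$ is independent of $\omega$. Averaging over $\omega$ replaces $\omega_{c_i}$ by the constant $P^0(\omega_{c_i}=1\mid\omega_{c_l}=1)$, and (2) follows.

Let $\rho$ be the residual of the linear regression of $u_0$ on $u_1,\dots,u_L$ under $P^0$. By (2), $\mathbb E^0[\rho\mid X_h^{(t)}]$ is zero or a multiple of the corresponding $u_l$. The multiple vanishes because $\rho\perp u_l$. Thus $\rho\perp\mathcal A_C$ under $P^0$.

Let $\eta$ be the $P^0$-probability that all nodes are on. The Gram matrix of the $u_i$,
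$$\Gamma_{il}=\mathbb E^0[\omega_{c_i}\omega_{c_l}]\,\mathbb E[\sigma_i\sigma_l],$$
is tridiagonal, with $\Gamma_{ii}\le2$ and $\Gamma_{i,i+1}\ge\eta$. Its block $\Gamma'$ with indices $1,\dots,L$ dominates $\eta$ times the positive definite Gram matrix of $\sigma_1,\dots,\sigma_L$. Hence $|\rho|\le B$, where $B$ depends only on $L$ and a lower bound for $\eta$. Cramer's rule and Hadamard's inequality give
$$\bigl|\mathbb E^0[\rho\psi]\bigr|=\frac{\prod_{i=0}^L\Gamma_{i,i+1}}{\det\Gamma'}\ge2^{-L}\eta^{L+1}.$$

*Step 4: the original noise.* The support of $P^0$ is compact and each $p_v$ is positive and continuous. For $f$ near $f^*$ we therefore have, on this support,
$$p_v(\mathbf x_v-f_v(\mathbf x_{pa(v)}))\ge\gamma\,p_v(\mathbf x_v-f^*_v(\mathbf x_{pa(v)}))\ge\gamma^2q_v(\mathbf x_v-f^*_v(\mathbf x_{pa(v)})).$$
Multiplying over $v$ gives $P_f\ge(1-\delta)P^0$. As $\delta\to0$, the probability $\eta$ tends to the product of $P(N_1^{(v)}>R)$ over the sources, which is positive. For small $\delta$, Lemma B.3 gives $\kappa_{P_f}(\varphi,\psi)\neq0$. ∎

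### B.3 Proof of Theorem 2.2

(a) Suppose $a$ and $b$ are connected given $C$ in $\mathcal G^*$. Since $f^0$ and $R$ are arbitrary in Lemma B.4, the statement $a\perp_{\rm add}b\mid C$ fails on a dense open subset of $\mathcal F$. Intersect these finitely many sets and use decomposition.

(b) Fix such a triple. Lemma B.4 gives $\varphi,\psi$ and a nonempty open set $O\subseteq\mathcal F$ on which $\kappa(f):=\kappa_{P_f}(\varphi,\psi)$ is nonzero. We show that
$$\kappa(f)\ne0\quad\text{almost surely}.\tag{3}$$

The map $\kappa$ is measurable. Indeed, for bounded continuous $\chi$, the squared distance from $\chi$ to $\mathcal A_C$ is the infimum of $\mathbb E_{P_f}(\chi-\alpha)^2$ over bounded continuous additive functions $\alpha$ of $\mathbf X_C$. It is thus upper semicontinuous in $f$, and $\kappa$ is obtained from such distances by polarization.

Next, $\tau\mapsto\kappa(f+\tau h)$ is real analytic for every $f\in\mathcal F$ and bounded $h\in\mathcal F$. As $f$ is arbitrary, it suffices to check this at $\tau=0$. The density of $P_{f+\tau h}$ with respect to $P_f$ is
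$$w_\tau=\prod_v\frac{p_v(\mathbf x_v-f_v-\tau h_v)}{p_v(\mathbf x_v-f_v)} .$$
By Condition 1 and Taylor's theorem, $w_\tau$ is a power series in $\tau$ that converges in the supremum norm near zero, with $w_0=1$. For small $\tau$ the two $L_2$ norms are equivalent, so they define the same space $\mathcal A_C$.

Let $\Pi$ be the projection onto $\mathcal A_C$ under $P_f$. The projection under $P_{f+\tau h}$ is $(\Pi w_\tau\Pi)^{-1}\Pi w_\tau$, with the inverse taken on $\mathcal A_C$. It is analytic in $\tau$ by the Neumann series. Hence so is
$$\kappa(f+\tau h)=\bigl\langle\varphi-(\Pi w_\tau\Pi)^{-1}\Pi w_\tau\varphi,\;w_\tau\psi\bigr\rangle_{P_f}.$$

By Condition 1, the Cameron–Martin space of the Gaussian law of $f$ contains a countable set $\mathcal H$ of nonzero bounded elements that is dense in $\mathcal F$. For every $f$ there is $h\in\mathcal H$ with $f+h\in O$. It therefore suffices to show that each event $\{\kappa(f)=0,\ f+h\in O\}$ is null.

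Write $f=f^\perp+\xi h$, with $\xi$ a nondegenerate normal variable independent of $f^\perp$, and condition on $f^\perp$. If the line $f^\perp+\mathbb Rh$ misses $O$, the event cannot occur. Otherwise $\kappa$ is a nonzero analytic function on this line and has countably many zeros. This proves (3), and (b) follows. ∎

## C Proofs for Pruning and Random Graphs

### C.1 Proof of Theorem 3.1

Part (a) is Lemma A.3 with $U=pa_\pi(j)\cup\{j\}$.

For (b) and (c), let $g\in mb_\pi(j)$ and $C=pa_\pi(j)\setminus g$. By Definition 4, $\mathcal G^*$ has a path from $j$ to $g$ with an arrowhead at $j$, all of whose inner nodes are colliders in $C$. Apply Lemma B.4 with $\varphi$ a function of $\mathbf X_{pa(j)}$.

The number $\kappa_{P_f}(\varphi,\psi)$ then depends only on the mechanisms of the predecessors of $j$. It is nonzero, for suitable $\varphi,\psi$, on a dense open set of these mechanisms. Under Condition 1 it is nonzero almost surely, because the proof of (3) applies to any bounded continuous $\varphi,\psi$.

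Fix such mechanisms and put $r=\psi-\Pi_C\psi$. Then $r\in\mathcal A_{pa_\pi(j)}$, $r\perp\mathcal A_C$ and $\langle\varphi,r\rangle\ne0$. If $g$ is not essential, then
$$0=\langle\Pi_{pa_\pi(j)}X_1^{(j)},r\rangle=\langle X_1^{(j)},r\rangle=\langle f_{j,1}(\mathbf X_{pa(j)}),r\rangle .$$
This confines $f_j$ to a closed subspace, which is proper since it excludes $(\varphi,0,\dots,0)$. Part (b) follows.

The last inner product equals $\int f_{j,1}\,d\nu$ for a nonzero finite signed measure $\nu$ that does not depend on $f_j$. Under Condition 1 this integral is normal. Its variance is the supremum of $(\int h\,d\nu)^2$ over the unit ball of the reproducing kernel Hilbert space, which is positive because that space is dense in $C_0$. Together with (a), this proves (c). ∎

### C.2 Proof of Corollary 2

(a) If $\mathcal G^*=\mathcal G$, all districts are singletons and $mb_\pi(j)=pa(j)$. Conversely, if $g$ precedes $j$ and the two are adjacent in $\mathcal G^*$, then $g\in mb_\pi(j)$.

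(b) Without scalar nodes, two nodes are adjacent in $\mathcal G^*$ exactly when they have a common ancestor. Hence $mb_\pi(j)$ lies in the stated component $K$.

Let $S$ be the set of nodes of $K$ with no child in $K$. Then $j\in S$ and $K=an(S)=S\cup pa^*(S)$. Two nodes of $S$ with a common ancestor are joined by a bidirected edge. Suppose $S$ splits into nonempty sets $S_1,S_2$ with no such edge between them. Then $an(S_1)$ and $an(S_2)$ are disjoint ancestral sets that cover $K$, which contradicts connectedness. So $S$ lies in the district of $j$, and $K\setminus j\subseteq mb_\pi(j)$. ∎

### C.3 Proof of Proposition 1

The edge between $g$ and $j$ has an arrowhead at $j$. In particular, $pa(j)\neq\emptyset$. Apply the construction of Lemma B.4 to this edge, with $a=j$, $b=g$, $L=0$ and $C=pa_\pi(j)\setminus g$, but declare every node to be always on. The mechanisms can then be chosen bounded.

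Under $P^0$, the variables $\varphi(\mathbf X_{pa(j)})$ and $\psi(X_1^{(g)})$ equal the same bit, which is orthogonal to $\mathcal A_C$. Under any $P_f\ge(1-\delta)P^0$ we thus have $\|\varphi-\psi\|\le2\sqrt\delta$, $|\mathbb E\psi|\le\delta$ and $1-\delta\le\|\psi\|^2\le1$. Lemma B.3 gives $\|\Pi_C\varphi\|\le\sqrt\delta$.

None of these quantities involves $f_j$, so we may take $f_j$ uniformly close to $(\varphi,0,\dots,0)$. For small $\delta$ this gives (a), with $\tilde\psi$ the standardized version of $\psi$.

For (b), suppose a minimizer $\mathbf a$ omits $g$ and has $\Phi>0$. From $J(\mathbf a)\le J(0)$ and (a),
$$\tfrac12\|\mathbf a\|^2+\lambda\Phi\le\langle\mathbf m,\mathbf a\rangle\le\varepsilon\|\mathbf a\| .$$
Thus $\|\mathbf a\|\le2\varepsilon$. The triangle and Cauchy–Schwarz inequalities give $\|\mathbf a\|\le\sqrt{d_j}\,\Phi$, so $\lambda\le\varepsilon\sqrt{d_j}$. Now set $a_{g,1}^{(1)}=\tau\tilde\psi$. The right derivative of $J$ at $\tau=0$ is at most
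$$-(1-3\varepsilon)+\varepsilon\sqrt{d_jd_g},$$
which is negative for small $\varepsilon$. This contradicts minimality. ∎

### C.4 Proof of Theorem 4.1

Cycles and connectedness refer to skeletons.

(a) Let $Z$ be the set of nodes that lie in a connected subgraph of $\mathcal G$ which contains a cycle and is a union of at most seven directed paths. A directed path is determined by its node set, and such a subgraph on $n$ nodes has at least $n$ edges. Hence, for $p\ge c$,
$$\mathbb E|Z|\le\sum_nn\binom pn2^{7n}\Bigl(\frac cp\Bigr)^n\le\sum_n\frac{n(128c)^n}{n!}<\infty .$$

Call an edge of $\mathcal G^*$ *new* if it is not in $\mathcal G$, and let $v,w$ be the endpoints of a new edge. The subgraph of $\mathcal G$ on $W=an(\{v,w\})$ is connected. It is not a tree, since otherwise an inner node of the unique trek would d-separate $v$ and $w$.

Let every node of $W\setminus\{v,w\}$ choose one edge to a child in $W$. The chosen edges form two trees, directed towards $v$ and $w$. There are two further edges within $W$, one of which joins the trees. These two edges and the four chosen paths from their endpoints form a connected subgraph that contains $v$, $w$ and a cycle. It is a union of six directed paths. So $Z$ contains the endpoints of all new edges and, using a seventh path, their parents in $\mathcal G$.

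If $g\in mb_\pi(j)\setminus pa(j)$, then either $g\to j$ is new, or the district $D$ of $j$ has more than one node. In the latter case every node of $D$ is an endpoint of a new edge. In both cases $g,j\in Z$. Thus $F_\pi\le|Z|^2$ for every $\pi$, and Markov's inequality proves (a).

(b) By Corollary 2, the number of edges of $\mathcal T_\pi$ for the natural order is $\sum_j(|K_j|-1)$, where $K_j$ is the component of $j$ in an Erdős–Rényi graph on $[j]$ with edge probability $c/p$.

Let $j/p\to t>0$. The largest component has $(\theta(ct)+o_P(1))j$ nodes and the second largest has $o_P(j)$ [Erdős and Rényi, 1960]. By exchangeability of the nodes, $\mathbb E|K_j|/p\to t\,\theta(ct)^2$. Bounded convergence gives the limit, since $\mathcal G$ has $O(p)$ edges in expectation.

For an arbitrary order, let $j$ and a later node $j'$ both be children of $g$ in $\mathcal T_\pi$. The component at $j'$ contains $g$, so it contains the component at $j$. Hence $j\to j'$ is an edge of $\mathcal T_\pi$. It follows that $\pi$ is a perfect elimination order, so $\mathcal T_\pi$ is a chordal supergraph of $\mathcal G$. It therefore has a clique larger than the treewidth of $\mathcal G$.

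For $c>1$, this treewidth is at least $\beta p$ with probability tending to one, for some $\beta=\beta(c)>0$ [Lee et al., 2012]. On that event every $\mathcal T_\pi$ has at least $\beta^2p^2/2$ edges, of which only $O_P(p)$ belong to $\mathcal G$. ∎
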